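# Hide and Seek: The Exact Minimax Regret of Stochastic Block Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with a stochastic feedback graph, playing action $j$ reveals the loss of action $i$ with probability $p(j,i)$. Existing characterizations of the minimax regret lose logarithmic factors, or constant factors in special cases. We determine the minimax regret up to a factor $1+o(1)$ for every stochastic block model with $K\to\infty$ actions, directed or undirected, with or without self-loops. Depending on observability, it equals
$$\sqrt{(\kappa/2)\,T\ln K},\qquad (2\rho\,T^2\ln K)^{1/3},\qquad\text{or}\qquad T .$$
Here $\rho$ is a fractional domination number and $\kappa$ is a new parameter, defined by an optimization over martingales. It equals the independence number on deterministic undirected graphs, and can be arbitrarily larger on directed ones. These values are both the minimax expected regret against adaptive adversaries and the sharp threshold for high-probability regret against oblivious adversaries. The upper bounds need no block structure. For Erdős–Rényi graphs with edge probability $\varepsilon\gg1/K$, we show that the minimax expected regret against oblivious adversaries is $(1+o(1))\sqrt{T\ln(K\varepsilon)/(2\varepsilon)}$.

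## 1 Introduction

We consider a learner who chooses one of $K$ actions in each of $T$ rounds, while an adversary assigns losses in $[0,1]$. After playing $j$, the learner sees the loss of each action $i$ with probability $p(j,i)$. The matrix $\mathcal G=(p(j,i))$ is called a stochastic feedback graph. When its entries are binary, we recover the feedback graphs of Mannor and Shamir (2011).

The central question is how the graph determines the minimax regret. For the complete graph the answer is $(1+o(1))\sqrt{(T/2)\ln K}$ as $K$ and $T$ grow (Cesa-Bianchi et al., 1997). For other deterministic graphs, Alon et al. (2015) found the three rates $\sqrt{\alpha T}$, $\delta^{1/3}T^{2/3}$ and $T$, where $\alpha$ is the independence number and $\delta$ the weak domination number. Esposito et al. (2022) extended them to stochastic graphs. They discard the edges with probability below a threshold $\varepsilon$ and obtain bounds in terms of $\alpha_\varepsilon/\varepsilon$ and $\delta_\varepsilon/\varepsilon$. These results hide logarithmic factors, and the thresholded bounds are matched only for worst-case edge probabilities. So they do not say which function of $\mathcal G$ the regret is.

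We identify two such functions. For a nonnegative vector $q$, let $P(q,i)=\sum_jq(j)p(j,i)$. If $q$ is a distribution, this is the probability of observing $i$ when playing from $q$.

A *hiding scheme* is a random action $X$ on a finite probability space, together with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_m$ of any length. Let $q_s$ be the conditional law of $X$ given $\mathcal F_s$. The *hiding capacity* of $\mathcal G$ is
$$\kappa(\mathcal G)=\sup_{\text{schemes}}\big(\mathbb E\sqrt H\big)^2,\qquad\text{where}\quad H=\frac1m\sum_{s=1}^m\frac1{P(q_s,X)} .\tag{1}$$
Thus $H$ is the average time between observations of $X$ for a learner who samples from the posterior. If all self-loops have positive probability, then $1\le\kappa\le\sum_i1/p(i,i)$.

Call a set $S$ of actions *silent* if $p(j,i)=0$ for all $i,j\in S$, including $i=j$. The second parameter is
$$\rho(\mathcal G)=\max_{S\text{ silent}}\ \min\big\{\|\psi\|_1:\ \psi\ge0,\ P(\psi,i)\ge1\text{ for all }i\in S\big\}.\tag{2}$$

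A *block model* is given by a matrix $A\in[0,1]^{n\times n}$ and a partition of the actions into blocks $V_1,\dots,V_n$. It has $p(u,v)=A(j,i)$ for all $u\in V_j$ and $v\in V_i$, including $u=v$. Equivalently, it is an arbitrary stochastic feedback graph $A$ in which each vertex is replaced by many actions with separate losses. This replacement changes neither $\kappa$ nor $\rho$.

**Theorem 1.** *Fix $A$. Let $K\to\infty$ and $T/\ln K\to\infty$, with $K^{1-o(1)}$ actions in every block. Define*
$$B=\begin{cases}\sqrt{\tfrac12\kappa(A)\,T\ln K}&\text{if all diagonal entries of $A$ are positive,}\\[2pt] \big(2\rho(A)\,T^2\ln K\big)^{1/3}&\text{if some diagonal entry is zero, but no column is,}\\[2pt] T&\text{if some column is zero.}\end{cases}$$

1. *Against adaptive adversaries, the minimax expected regret is $(1+o(1))B$.*
2. *Some algorithm has regret at most $(1+o(1))B$ with probability $1-o(1)$ on every fixed loss sequence. Conversely, for each $\beta>0$ there is $p_\beta>0$ such that, eventually, every algorithm has regret at least $(1-\beta)B$ with probability at least $p_\beta$ on some fixed loss sequence.*
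3. *Against oblivious adversaries, the minimax expected regret is between $(2/15-o(1))B$ and $(1+o(1))B$.*

This is an exact form of the trichotomy of Alon et al. (2015), and the case $A=(1)$ gives the classical value for experts. To our knowledge, no asymptotically exact value has been published for side observations short of full information.

The upper bounds apply beyond block models. In particular, the bound in terms of $\kappa$ holds for every graph with self-loops and every horizon (Theorem 3). For horizons between $K^3$ and $e^{\sqrt K}$, the learner need not know $A$ or the partition (Corollary 5).

Part 3 is not exact: we do not determine the constant for *expected* regret against *oblivious* adversaries in a general block model. We do determine it for the Erdős–Rényi model, at every density with diverging degree.

**Theorem 2.** *Let $p(i,i)=1$, and $p(j,i)=\varepsilon$ for $j\ne i$. If $K\varepsilon\to\infty$ and $\varepsilon T/\ln(K\varepsilon)\to\infty$, then the minimax expected regret, against either oblivious or adaptive adversaries, is*
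$$(1+o(1))\sqrt{\frac{T\ln(K\varepsilon)}{2\varepsilon}} .$$

The intuition for (1) is as follows. Suppose one action has advantage $\Delta_t$ in round $t$ and is observed with probability $P_t$. It stays hidden among $K$ actions while $2\sum_tP_t\Delta_t^2\le\ln K$. It can therefore collect a total advantage of $\sqrt{\frac12\ln K\sum_t1/P_t}$.

By adding small fees to the losses, the adversary can make posterior sampling a best response to any hiding scheme. This gives the lower bound. For the upper bound, we use the value function of (1) as a regularizer. It depends on how often each action has been observed, including in the current round, so the learner plays a fixed point.

**Additional related work.** The closest results are tight up to constants. Eldowa et al. (2023) prove an $O(\sqrt{\alpha T(1+\ln(K/\alpha))})$ bound for undirected graphs. Chen, He and Zhang (2023) find the order of the regret for unions of cliques and of complete bipartite graphs.

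For directed graphs, Zimmert and Lattimore (2019) obtain $O(\sqrt{\alpha T\ln^3K})$. Kocák and Carpentier (2023) handle every deterministic graph with self-loops at every horizon, up to logarithmic factors. Fractional domination enters the weakly observable case in Chen, Huang, Li and Zhang (2021). Erdős–Rényi feedback is studied by Alon et al. (2017) and Kocák et al. (2016). Luo et al. (2023) and Bacchiocchi et al. (2026) study regret against the best action *in hindsight* under adaptive adversaries, a stronger requirement that we do not treat.

Our algorithm borrows several ideas:

- Concavification over posterior martingales comes from repeated games (Aumann and Maschler, 1995; De Meyer, 1996).
- Comparator-dependent penalties are studied by Foster et al. (2015).
- Entropies with many learning rates appear in Koolen and van Erven (2015), Bubeck et al. (2017) and Chen, Luo and Wei (2021).
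- Shifted loss estimators, and the link between posterior sampling and mirror descent, appear in Zimmert and Lattimore (2019).

Our lower bounds plant one good action, as in Auer et al. (2002), and use the truncated second moment method (see Ingster and Suslina, 2003).

## 2 Problem Setting

Let $V=[K]$ with $K\ge2$, and write $L=\ln K$. In round $t$, the adversary chooses $\ell_t\colon V\to[0,1]$ and the learner simultaneously chooses $I_t\in V$. A graph $G_t$ is then drawn, containing each edge $(j,i)$ independently with probability $p(j,i)$. The learner observes $(i,\ell_t(i))$ for each out-neighbor $i$ of $I_t$ in $G_t$. Except in Section 3.4, the learner knows $\mathcal G$.

An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary may choose $\ell_t$ using the earlier rounds. The *regret against $i$* is
$$R_T(i)=\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)\big).$$
As in Esposito et al. (2022), the *expected regret* is $\max_i\mathbb E R_T(i)$. For a fixed loss sequence, the *regret* is $\max_iR_T(i)$.

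Theorems 3 and 4 use only the marginal edge probabilities, so they remain true if the edges within a round are dependent. The lower bounds hold even if the learner sees all of $G_t$ after each round.

## 3 Upper Bounds

In this section we first construct a loss estimator, and then use it in an algorithm for graphs with self-loops. We then treat missing self-loops and unknown graphs. The proofs are in Appendix A.

### 3.1 Estimating the Losses

Centering the losses at $1/2$ gives the best variance, but is unstable when an action is rarely observed. We let the center depend on the observation probability.

**Lemma 1.** *Let $0<\eta<1$ and $0<P\le1$. Set*
$$x=\frac\eta P,\qquad r=\frac{x}{1-e^{-x}},\qquad c=\frac{\ln r}x,\qquad d=\frac{r-1}x-\frac12 .$$
*For $\ell\in[0,1]$ and $Y\sim\mathrm{Bern}(P)$, define*
$$f=\frac YP(\ell-c)+(1+\eta)d .\tag{3}$$
*Then $c\in[0,1]$, and*
$$\mathbb E\,\frac{1-e^{-\eta f}}\eta\ge\ell-\frac12,\qquad \mathbb Ef\le\ell-\frac12+\frac{\eta}{8(1-\eta)P},\qquad \operatorname{Var}\Big(\frac{e^{-\eta f}}\eta\Big)\le\frac1P .$$

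### 3.2 A Concavified Regularizer

Assume $p(i,i)>0$ for all $i$, and let $h=\sqrt{\kappa T}$. To keep observation probabilities positive, set $\gamma=1/(2KT)$ and $\bar q=(1-\gamma)q+(\gamma/K)\mathbf 1$. Let $\iota(q)$ be the vector with entries $1/P(\bar q,i)$.

The algorithm tracks $v_t=\sum_{s\le t}\iota(q_s)$. An action with $v_T(i)=v$ is assigned the penalty
$$g(v)=\sqrt{Lv/2}+(C_0+1)\sigma(v),\qquad\text{where}\quad\sigma(v)=L^{1/4}h\big(1+(v/h^2)^{3/4}\big).$$
Here $C_0$ is the universal constant in (7) below. Define, backwards in time,
$$W_{T+1}(q,v)=\sum_iq(i)\,g(v(i)),\qquad W_t(\cdot,v)=\operatorname{cav}\big[q\mapsto W_{t+1}(q,v+\iota(q))\big],$$
where $\operatorname{cav}$ denotes the least concave majorant on the simplex.

The best learning rate for an action depends on $v_T(i)$, which is not known in advance. So we keep a distribution $z$ over pairs $e=(i,k)$, with marginal $q_z$ on the actions. Let $k(v)=\lceil\sqrt{Lv/8}/h\rceil$. The index $k$ ranges from $1$ to $k(v_{\max})$, where $v_{\max}=2K^2T^2/\min_ip(i,i)$ bounds every $v_T(i)$. For $e=(i,k)$, set
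$$\frac1{\eta_e}=1+\frac{kh}L,\qquad\pi_e=\frac1{Kk^3},\qquad\Psi(z)=\sum_e\frac1{\eta_e}\Big(z_e\ln\frac{z_e}{\pi_e}-z_e+\pi_e\Big).$$

> **Algorithm 1 (Seeker).** Set $v_0=0$. For $t=1,\dots,T$:
>
> 1. Find a distribution $z_t$, with marginal $q_t$, such that
> $$z_t=\arg\max_z\Big\{W_{t+1}\big(q_z,\,v_{t-1}+\iota(q_t)\big)-\sum_{s<t}\langle z,f_s\rangle-\Psi(z)\Big\}.$$
> 2. Set $v_t=v_{t-1}+\iota(q_t)$ and play $I_t\sim\bar q_t$.
> 3. For each $e=(i,k)$, compute $f_t(e)$ from (3) with $\eta=\eta_e$, $P=P(\bar q_t,i)$ and $\ell=\ell_t(i)$, where $Y$ indicates that $i$ was observed.

**Theorem 3.** *There is a universal constant $C$ such that the following holds. Take any $\mathcal G$ with positive self-loop probabilities, any $T$, any adaptive adversary and any action $i$. Then Seeker satisfies*
$$R_T(i)\le\sqrt{\tfrac12\kappa\,T\ln K}+C(\ln K)^{1/4}\sqrt{\kappa T}+\ln K,$$
*both in expectation and with probability at least $1-C(\ln K)^{-1/4}$.*

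We make no claim that Seeker is efficient. For symmetric graphs, exponential weights attains the same leading term in expectation (Section 5).

### 3.3 Missing Self-Loops

Without self-loops, the learner must pay to explore. Suppose the good actions have Bernoulli losses with mean $\mu$. Their variance is $\mu(1-\mu)$, and an exploration round costs $1-\mu$. The product is largest at $\mu=1/3$. Accordingly, we run exponential weights with estimates centered at $1/3$, and direct exploration at the silent set among the blocks that currently carry weight.

**Theorem 4.** *Fix $A$ with some zero diagonal entry and no zero column. Let the block sizes be arbitrary and let $T/\ln K\to\infty$. There is an algorithm such that, for every adaptive adversary and every action $i$,*
$$\mathbb ER_T(i)\le(1+o(1))\big(2\rho\,T^2\ln K\big)^{1/3}.$$
*If also $K\to\infty$, then $R_T(i)$ obeys this bound with probability $1-o(1)$. The error terms depend on $A$ only through $n$ and its smallest positive entry.*

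Blocks of size one are allowed, so the bound in expectation covers every observable graph with a missing self-loop.

### 3.4 Unknown Graphs

A learner who does not know the graph can recover the blocks by a short round-robin phase. By then discarding a few observations in each round, it obtains feedback whose probabilities it knows exactly.

**Corollary 5.** *If $K^3\le T\le e^{\sqrt K}$, the upper bounds of Theorem 1 are attained by a learner who knows only $K$ and $T$.*

## 4 Lower Bounds

The following result, proved in Appendix B, matches Theorems 3 and 4 and completes the proof of Theorem 1.

**Theorem 6.** *In the setting of Theorem 1, every algorithm has:*

1. *expected regret at least $(1-o(1))B$ against some adaptive adversary;*
2. *regret at least $(1-\beta)B$ with probability at least $p_\beta$ on some fixed loss sequence, eventually, where $p_\beta>0$ depends only on $\beta>0$ and $A$;*
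3. *expected regret at least $(2/15-o(1))B$ on some fixed loss sequence.*

In the hard instances, the adversary draws a block $X$ and gives a small advantage to one random action in it. It also adds a fee to the losses of each block, proportional to how much playing that block would expose the hidden action.

As long as the information about the hidden action stays below $\ln K$, the learner behaves as if that action did not exist. More exploration lowers the advantage that can be hidden, but the fees rise by at least as much. An adaptive adversary tunes the advantage online. An oblivious adversary has to guess one scalar, which it can do with constant probability.

## 5 The Hiding Capacity

For symmetric graphs, $\kappa$ is given by a quadratic program.

**Proposition 7.** *If $p$ is symmetric with positive diagonal, then*
$$\kappa(\mathcal G)=\max_q\sum_{i:\,q(i)>0}\frac{q(i)}{P(q,i)}=\Big(\min_q\,q^\top p\,q\Big)^{-1},$$
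*where $q$ ranges over distributions.*

*Proof.* Let $\lambda$ be the minimum. Given $q$, put $x_i=q(i)/P(q,i)$ on its support and $Q=\sum_ix_i$. By AM–GM and symmetry,
$$\lambda Q^2\le x^\top p\,x\le\sum_{i,j}\frac{q(i)q(j)p(j,i)}{P(q,i)^2}=Q .$$
Hence $\kappa\le\sup\mathbb EH\le\sup_qQ\le1/\lambda$. A minimizer $q^*$ has $P(q^*,i)=\lambda$ on its support. Drawing $X\sim q^*$ with the trivial filtration therefore gives $H=1/\lambda$. ∎

For deterministic undirected graphs this equals $\alpha$, by the theorem of Motzkin and Straus (1965). For general symmetric matrices it is the maximum diversity studied by Leinster and Meckes (2016).

If all self-loops have probability at least $\varepsilon$, it follows that $\kappa\le\alpha_\varepsilon/\varepsilon$. The gap can be large. For $A=\operatorname{diag}(\varepsilon,1,\dots,1)$, we have $\kappa=n-1+1/\varepsilon$, while $\alpha_\varepsilon/\varepsilon=n/\varepsilon$.

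Proposition 7 also gives an efficient algorithm. The unbiased estimate $\hat\ell=c+Y(\ell-c)/P$ differs from (3) by a bounded deterministic shift. So Lemma 1 yields, for $\eta\le1/2$,
$$\mathbb Ee^{-\eta(\hat\ell-1/2)}\le1-\eta\big(\ell-\tfrac12\big)+(1+O(\eta))\frac{\eta^2}{8P}.$$
On a symmetric graph, exponential weights with this estimate therefore has expected regret at most $L/\eta+(1+O(\eta))\eta\kappa T/8$.

**Example 1 (Sensors on a line).** Place $K$ sensors at equal distances in $[0,D]$, and let $p(x,y)=e^{-|x-y|}$. The measure $\frac12(\delta_0+\delta_D+\mathrm{Leb})$ has mass $1+D/2$, and the kernel integrates to $1$ against it at every point of $[0,D]$. The kernel is positive definite, so its minimum energy over probability measures is $1/(1+D/2)$.

Theorem 3 now gives an upper bound. For a lower bound, cut $[0,D]$ into short intervals and round the probabilities up to a block model, which can only help the learner. The value in parts 1 and 2 of Theorem 1 is thus $\sqrt{\frac12(1+D/2)\,T\ln K}$.

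**Example 2 (One directed edge).** Take two blocks, where the first observes both and the second observes only itself. Here $\alpha=1$, and the usual variance bound $\sup_q\sum_iq(i)/P(q,i)$ equals $2$. However, $\kappa=25/16$.

To see this, write $y_s=q_s(1)$ and $a_s=\frac1m\sum_{r\le s}1/y_r$. The map $y\mapsto\sqrt{ay^2+by}$ is concave for $a,b\ge0$. Hence $\sqrt{a_sy_s^2+(1-s/m)y_s}$, set to zero once $y_s=0$, is a supermartingale. It starts at $\sqrt{y_1}$, and its final value has mean $\mathbb E[\sqrt H\,\mathbb I\{X=1\}]$. Since $H=1$ when $X=2$,
$$\mathbb E\sqrt H\le\max_y\big(\sqrt y+1-y\big)=\tfrac54 .$$
Equality holds for $y_s\equiv1/4$.

**Example 3 (One-sided feedback).** Let $A(j,i)=\mathbb I\{j\le i\}$, so again $\alpha=1$. Take $X$ uniform on $[n]$, $m=n$, and let $\mathcal F_s$ be generated by $\min\{X,s\}$. For $s\le X$ we have $P(q_s,X)=(X-s+1)/(n-s+1)$. So $H\ge\frac12\ln(n/4)$ whenever $n/4\le X\le n/2$, and $\kappa=\Omega(\ln n)$.

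A constant filtration gives only $\mathbb E\sqrt H\le2$, because $\sum_iq(i)/\sqrt{q(1)+\dots+q(i)}\le2$. The gradual revelation in (1) is therefore essential.

## Appendix A. Missing Proofs from Section 3

### A.1 Proof of Lemma 1

We have $d=\frac12\coth(x/2)-1/x$, so $0\le d\le\min\{x/12,1/2\}$. Hence $1\le r\le1+x$ and $c\in[0,1]$.

Put $y=\ell-1/2$. By definition, $e^{-\eta f}=e^{-\eta(1+\eta)d}(re^{-x\ell})^Y$. Convexity in $\ell$ gives $re^{-x\ell}\le r-x\ell$. Therefore
$$\mathbb E(re^{-x\ell})^Y\le1+\eta d-\eta y\le(1-\eta y)\,e^{\eta(1+\eta)d},$$
where the last step uses $1/(1-\eta y)\le1+\eta$. This proves the first inequality.

A Bernoulli variable $\zeta$ with mean $(r-1)/x$ satisfies $\mathbb Ee^{-x\zeta}=1/r$. So Hoeffding's lemma gives $r-1-\ln r\le x^2/8$, and
$$\mathbb Ef-y=\frac{r-1-\ln r}x+\eta d\le\frac x8+\frac{\eta x}{12}\le\frac x{8(1-\eta)} .$$

Finally, $|re^{-x\ell}-1|\le x$, so $\operatorname{Var}(e^{-\eta f})\le Px^2=\eta^2/P$. ∎

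### A.2 Proof of Theorem 3

Throughout, $C$ denotes universal constants. We first show that $\kappa$ controls a higher moment of $H$.

**Lemma 2.** *Every hiding scheme satisfies $\mathbb P(H>y)\le8\kappa/y$. Consequently, $\mathbb E(H/\kappa)^{3/4}\le C$.*

*Proof.* Let $\mathcal E=\{H>y\}$ have probability $a>0$, and let $a_s=\mathbb P(\mathcal E\mid\mathcal F_s)$. Conditioning on $\mathcal E$ yields another scheme, whose posteriors satisfy $q'_s\le q_s/a_s$.

Stopping when $a_s$ first drops below $a/2$ shows that $\mathbb P(\mathcal E,\ \min_sa_s<a/2)\le a/2$. So the new scheme has $H'\ge ay/2$ with probability at least $1/2$. Hence $\sqrt\kappa\ge\frac12\sqrt{ay/2}$. ∎

**The algorithm is well defined.** On a simplex, $\operatorname{cav}$ maps continuous functions to continuous functions and is nonexpansive in the supremum norm. So each $W_t$ is jointly continuous, and concave in $q$.

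For a given $q_t$, the objective in step 1 is strictly concave. Its maximizer is thus unique and continuous in $q_t$, and Brouwer's theorem provides $z_t$. All entries of $z_t$ are positive, because $\Psi$ has infinite slope at the boundary.

**A pathwise inequality.** Let $f_{1:t}=\sum_{s\le t}f_s$, and define
$$\Phi_t(f,v)=\max_z\big\{W_t(q_z,v)-\langle z,f\rangle-\Psi(z)\big\}.$$
The point $z_t$ attains $\Phi_{t+1}(f_{1:t-1},v_t)$. Also, $W_{t+1}(q_t,v_t)\le W_t(q_t,v_{t-1})$ by the definition of $W_t$. Hence
$$\Phi_{t+1}(f_{1:t-1},v_t)\le\Phi_t(f_{1:t-1},v_{t-1}).$$

By concavity of $W_{t+1}$ and optimality of $z_t$, the objective at any $z$ is at most its maximum minus the Bregman divergence $D_\Psi(z,z_t)$. Maximizing $-\langle z,f_t\rangle-D_\Psi(z,z_t)$ over all $z\ge0$ gives
$$\Phi_{t+1}(f_{1:t},v_t)\le\Phi_{t+1}(f_{1:t-1},v_t)-u_t,\qquad u_t=\sum_ez_t(e)\frac{1-e^{-\eta_ef_t(e)}}{\eta_e}.$$
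Fix $i$ and write $v=v_T(i)$. Sum over $t$, and evaluate the final maximum at the point mass $\delta_{i,k}$. For every $k$ we obtain
$$\sum_tu_t-f_{1:T}(i,k)\le\Phi_1(0,0)-g(v)+\Psi(\delta_{i,k}).\tag{4}$$

**The initial potential.** By Carathéodory's theorem, each concave majorant is attained by splitting its argument into finitely many points. Unrolling the recursion for $W_1(q,0)$ thus produces a finite martingale $q_1',\dots,q_T'$. Drawing $X$ from $q_T'$ makes it a hiding scheme, and
$$W_1(q,0)=\mathbb E\,g\Big(\sum_t\frac1{P(\bar q'_t,X)}\Big)\le\mathbb E\,g\Big(\frac{TH}{1-\gamma}\Big).$$
Since $\Psi\ge0$, definition (1) and Lemma 2 give
$$\Phi_1(0,0)\le\sqrt{\kappa TL/2}+CL^{1/4}h .\tag{5}$$

**From estimates to losses.** Let $P_t=P(\bar q_t,i)$, and let $Y_t$ indicate that $i$ is observed in round $t$. By Lemma 1, the conditional mean of $\ell_t(I_t)-\frac12-u_t$ is at most $\gamma$. Moreover, $\eta_e/(1-\eta_e)=L/(kh)$, so
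$$f_{1:T}(i,k)\le\sum_t\Big(\ell_t(i)-\frac12\Big)+\frac{Lv}{8kh}+\sum_t\ell_t(i)\Big(\frac{Y_t}{P_t}-1\Big)+N_k .$$
Here $N_k=\sum_tc_{t,k}(1-Y_t/P_t)$, and $c_{t,k}\in[0,1]$ is the center used in $f_t(i,k)$.

We will choose $k$ in hindsight, so we control all the $N_k$ at once. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbb E\exp(sN_k-s^2v/2)\le1$ for every $s>0$. Put $s_k=\sqrt L/(kh)$ and
$$Z=\sum_k\Big(N_k-\frac{s_kv}2-\frac{3\ln k}{s_k}\Big)^+ .$$
Using $y^+\le e^y$, we get $\mathbb EZ\le\sum_k1/(s_kk^3)\le Ch$.

Let $M$ be the sum over $t$ of the variables $\ell_t(I_t)-u_t+\ell_t(i)Y_t/P_t$, each centered at its conditional mean. It does not depend on $k$. Combining the above with (4),
$$R_T(i)\le\Phi_1(0,0)+1+M+Z-g(v)+\Big[\Psi(\delta_{i,k})+\frac{Lv}{8kh}+\frac{s_kv}2+\frac{3\ln k}{s_k}\Big].\tag{6}$$

Now take $k=k(v)$ and write $\xi=\sqrt v/h$. Then
$$\Psi(\delta_{i,k})\le\Big(1+\frac{kh}L\Big)(L+3\ln k)+2+\frac{2h}L,\qquad kh+\frac{Lv}{8kh}\le\sqrt{\frac{Lv}2}+h,\qquad\frac{s_kv}2\le\sqrt2\,h\xi .$$
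Also $\ln k\le\sqrt k\le1+L^{1/4}\xi^{1/2}$ and $k\ln k\le2(1+L^{3/4}\xi^{3/2})$. So, for a universal $C_0$, the bracket in (6) is at most
$$\sqrt{Lv/2}+L+C_0\,\sigma(v).\tag{7}$$
Together with (5) and the definition of $g$, this gives
$$R_T(i)\le\sqrt{\kappa TL/2}+CL^{1/4}h+L+Z+M-\sigma(v).$$
The bound in expectation follows, as $\mathbb EM=0$.

**The bound in probability.** By Lemma 1 and Minkowski's inequality, the conditional standard deviation of $u_t$ is at most $\sum_jq_t(j)/\sqrt{P(\bar q_t,j)}$. Applying (1) with $m=1$ bounds this by $\sqrt{2\kappa}$. So the $t$-th increment of $M$ has conditional variance at most $C(\kappa+1/P_t)$.

The process $v_t(i)$ is predictable. If we stop $M$ just before $v_t(i)$ exceeds $4^jh^2$, its second moment is at most $C4^jh^2$. Apply Chebyshev's inequality on the event $\{\xi\le1\}$ and on each event $\{2^{j-1}<\xi\le2^j\}$, $j\ge1$:
$$\mathbb P\big(M>\sigma(v)\big)\le\sum_{j\ge0}\frac{C4^j}{\sqrt L\,8^{j}}\le\frac C{\sqrt L}.$$
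Finally, $\mathbb P(Z>L^{1/4}h)\le CL^{-1/4}$ by Markov's inequality. ∎

### A.3 Proof of Theorem 4

Let $a$ be the smallest positive entry of $A$, so that $1\le\rho\le n/a$. Set
$$\gamma=\Big(\frac L{4\rho^2T}\Big)^{1/3},\qquad\eta=6\rho\gamma^2 .$$
Let $\beta=\gamma^{1/4}$, or $\beta=\max\{\gamma^{1/4},L^{-1/2}\}$ if $K\to\infty$. Both $\gamma$ and $\beta$ tend to zero.

Let $P_t(u)$ be the probability of observing action $u$ in round $t$, and let $Y_t(u)$ be the indicator of that event. We use
$$\hat\ell_t(u)=\frac{Y_t(u)}{P_t(u)}\Big(\ell_t(u)-\frac13\Big),\qquad q_t(u)\propto\exp\Big(-\eta\sum_{s<t}\hat\ell_s(u)\Big).$$

Call a block *heavy* if its $q_t$-mass is at least $\beta^2$. Let $S_t$ be the set of heavy blocks $i$ such that $A(j,i)=0$ for all heavy $j$. This set is silent, so (2) provides a vector $\psi_t$ for it with $\|\psi_t\|_1\le\rho$. For each block $j$, the learner plays a fixed action of that block with probability $\gamma(\psi_t(j)+\beta)$. With the remaining probability, it samples from $q_t$.

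Every action has $P_t(u)\ge a\beta\gamma$, so $\eta|\hat\ell_t(u)|=o(1)$. Actions in the blocks of $S_t$ have $P_t(u)\ge\gamma$. Eventually, actions in the other heavy blocks have $P_t(u)\ge a\beta^2/2\ge\gamma$. The remaining blocks have total mass at most $n\beta^2$.

Let $\bar\ell_t=\langle q_t,\ell_t\rangle$. Since $(\ell-\frac13)^2\le\frac19+\frac\ell3$ on $[0,1]$, the conditional expectations satisfy
$$\mathbb E_t\langle q_t,\hat\ell_t^2\rangle\le\frac1\gamma\Big(\frac19+\frac{\bar\ell_t}3+\frac{n\beta}a\Big),\qquad\mathbb E_t\,\ell_t(I_t)-\bar\ell_t\le\gamma(\rho+n\beta)(1-\bar\ell_t).$$

The standard analysis of exponential weights gives $R_T(i)\le L/\eta+\sum_t\Xi_t$, where
$$\Xi_t=\ell_t(I_t)-\ell_t(i)-\langle q_t,\hat\ell_t\rangle+\hat\ell_t(i)+(1+o(1))\frac\eta2\langle q_t,\hat\ell_t^2\rangle .$$
The terms in $\bar\ell_t$ cancel, leaving $\mathbb E_t\Xi_t\le(\frac43+o(1))\rho\gamma$. Also $L/\eta=\frac23\rho\gamma T$. The total is $(2+o(1))\rho\gamma T$, and $2\rho\gamma T=(2\rho T^2L)^{1/3}=B$.

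Finally, $\mathbb E_t\Xi_t^2=O(1/(\beta\gamma))$. So the martingale part of $\sum_t\Xi_t$ has variance $O(B^2/(\beta L))$. This is $o(B^2)$ when $K\to\infty$. ∎

### A.4 Proof of Corollary 5

We may merge blocks that have identical rows and identical columns. Play every action $\lceil\ln^2T\rceil$ times, at a total cost of $o(\sqrt T)$. Let $\zeta=(\ln T)^{-1/4}$. By Hoeffding's inequality, all edge probabilities are estimated within $\zeta$ with probability $1-o(1/T)$. Zero entries are estimated as zero.

Group two actions together if their estimated rows and columns agree within $2\zeta$. Eventually this recovers the blocks. Take one estimate $\hat A(j,i)$ for each pair of blocks, and set
$$A'(j,i)=\big\lfloor(\hat A(j,i)-2\zeta)^+|V_i|\big\rfloor\big/|V_i| .$$
Then $A'=(1+o(1))A$ entrywise, so $\kappa$ and $\rho$ change by a factor $1+o(1)$.

From now on, after playing in block $j$, keep a uniformly random subset of exactly $A'(j,i)|V_i|$ of the observed actions in each block $i$. In a given round, too few are observed with probability at most $\exp(-K^{3/4-o(1)})=o(T^{-2})$.

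Outside an event of probability $o(1/T)$, the retained feedback can therefore be coupled with a process whose marginals are exactly $A'$. Apply Theorem 3 or Theorem 4 to $A'$. ∎

## Appendix B. Proofs of Lower Bounds

Suppose first that column $i$ of $A$ is zero. Give loss $0$ to a uniformly random action of $V_i$, and loss $1$ to all the others. The learner plays the good action at most $T/|V_i|$ times in expectation, which proves all three parts of Theorem 6.

From now on, assume that no column is zero. Fix a small $\beta>0$. Constants in $O(\cdot)$ may depend on $\beta$ and $A$.

### B.1 The Hard Instances

The adversary first draws a scenario $\omega$ from a finite set. The scenario determines:

- a block $X$ and a target advantage $\Gamma=O(B)$;
- weights $w_t=O(1/T)$, which are positive and sum to $1$;
- fees $\phi_t(j)\ge0$ for each round $t$ and block $j$.

It then draws an action $U$ uniformly from $V_X$.

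Losses are conditionally independent Bernoulli variables. An action in block $j$ has mean $\mu+\lambda\phi_t(j)$, where $\mu\in\{1/2,1/3\}$ and $\lambda\in(0,1]$. The mean of $U$ is further lowered by $\Delta_t=\theta_t\Gamma w_t$. The multiplier $\theta_t=O(1)$ depends only on $\omega$ and on the blocks played before round $t$. Note that $\Delta_t=O(B/T)=o(1)$. The *null law* $\mathbb P_0$ is the law with $\theta_t\equiv0$.

Let $J_t$ be the block of $I_t$, and define
$$b=2(1-\beta)\mu(1-\mu)L,\qquad d_t=\frac{\Gamma^2}b\,A(J_t,X)\,w_t^2,\qquad D=\sum_td_t,\qquad F^*=\sum_t\phi_t(X).$$
Thus $D$ measures how much the learner exposes block $X$. Each $d_t$ is $o(1)$.

**Lemma 3.** *The scenarios can be chosen so that $\max_t\phi_t(X)=o(1)$, $F^*=O(B)$, $\mathbb E\Gamma\le(1+o(1))B$, and*
$$\tfrac32\mathbb E\Gamma-\mathbb EF^*\ge(1-\beta)B .\tag{8}$$
*Moreover, there is a function $F=O(B)$ of $\omega$ and the actions, with $0\le F\le\sum_t\phi_t(J_t)$, such that for every learner and every $\lambda$,*
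$$\mathbb E_0F\ge\tfrac12\mathbb E_0\big[\Gamma\min\{D,7\}\big].\tag{9}$$

*Proof.* **Positive diagonal.** Take $\mu=1/2$. Let $\omega$ be the sample point of a hiding scheme for $A$ with $\mathbb E\sqrt H\ge(1-\beta/3)\sqrt\kappa$. Let $s(t)=\lceil mt/T\rceil$ and $P_t=P(q_{s(t)},X)$. Then $v=\sum_t1/P_t=(1+o(1))TH$. Set
$$\Gamma=\sqrt{bv},\qquad w_t=\frac1{vP_t},\qquad\phi_t(j)=\tfrac12\,\mathbb E\big[\Gamma vw_t^2A(j,X)\,\big|\,\mathcal F_{s(t)}\big],\qquad F=\sum_t\phi_t(J_t).$$
The scheme is fixed and finite, so the fees are $O(B/T)$.

Under $\mathbb P_0$, the block $J_t$ is independent of $\omega$ given $\mathcal F_{s(t)}$. Hence $\mathbb E_0F=\frac12\mathbb E_0[\Gamma D]$, which gives (9). Also,
$$\mathbb E\big[\phi_t(X)\mid\mathcal F_{s(t)}\big]=\sum_jq_{s(t)}(j)\phi_t(j)=\tfrac12\mathbb E\big[\Gamma w_t\mid\mathcal F_{s(t)}\big].$$
So $\mathbb EF^*=\frac12\mathbb E\Gamma$. Eventually $(1-\beta)B\le\mathbb E\Gamma\le B$, which gives (8).

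**Some zero diagonal entry.** Take $\mu=1/3$, and let $S$ attain (2) for $A$. By linear programming duality, there is $x\ge0$ supported on $S$ with $\sum_ix_i=\rho$ and $\sum_iA(j,i)x_i\le1$ for all $j$. Draw $\omega=X$ from $x/\rho$, and set
$$\Gamma=\big(\tfrac43\rho bT^2\big)^{1/3},\qquad w_t=\frac1T,\qquad\phi_t(j)=\tfrac23\mathbb I\{j\notin S\},\qquad F=\min\Big\{\sum_t\phi_t(J_t),\ \tfrac72\Gamma\Big\}.$$
Then $F^*=0$ and $\frac32\Gamma=(1-\beta)^{1/3}B$, which gives (8).

Under $\mathbb P_0$, the actions are independent of $X$. Averaging over $X$ and using that $S$ is silent,
$$\tfrac12\Gamma\,\mathbb E_XD=\frac{\Gamma^3}{2\rho bT^2}\sum_t\sum_iA(J_t,i)x_i\le\sum_t\phi_t(J_t).$$
Jensen's inequality now gives (9). ∎

### B.2 The Planted Action Stays Hidden

**Lemma 4.** *Suppose that $\sum_t\theta_t^2d_t\le1+o(1)$ on every history. Then the joint law of $\omega$ and the learner's history is within $o(1)$ of $\mathbb P_0$ in total variation. Moreover, $U$ is played $o(T)$ times in expectation. Both statements are uniform over learners.*

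*Proof.* Fix $\omega$, and let $N=|V_X|$. Let $\mathbb P_u$ be the law of the history given $U=u$, and let $Z_u=d\mathbb P_u/d\mathbb P_0$. Under $\mathbb P_u$, the variable $\ln Z_u$ is a martingale term of variance $O(L)$, plus a compensator equal to
$$(1+o(1))\sum_t\frac{A(J_t,X)\Delta_t^2}{2\mu(1-\mu)}\le(1-\beta+o(1))L .$$
Set $z=K^{1-\beta/2}=o(N)$. By Chebyshev's inequality, $\mathbb P_u(Z_u>z)=o(1)$.

Given the past, the action and the graph, the losses of distinct actions are independent. So $\mathbb E_0[Z_uZ_{u'}]=1$ for $u\ne u'$. The truncated average $\bar Z=\frac1N\sum_uZ_u\mathbb I\{Z_u\le z\}$ thus satisfies
$$\mathbb E_0\bar Z=1-o(1),\qquad\mathbb E_0\bar Z^2\le1+z/N .$$
The total variation distance is $\mathbb E_0(1-\frac1N\sum_uZ_u)^+\le\mathbb E_0|1-\bar Z|=o(1)$.

Finally, let $T_u$ count the plays of $u$. Then
$$\frac1N\sum_u\mathbb E_uT_u\le o(T)+\frac zN\sum_u\mathbb E_0T_u=o(T).\qquad∎$$

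In all the instances below, $R_T(U)$ equals a martingale term of variance $O(T)=o(B^2)$, plus
$$\lambda\Big(\sum_t\phi_t(J_t)-F^*\Big)+\sum_t\Delta_t\mathbb I\{I_t\ne U\}.\tag{10}$$
Let $\chi(D)=(3-D)^+/2$ and $Q=F-F^*+\Gamma\chi(D)$. Then $|Q|=O(B)$. Since $\chi(D)+\frac12\min\{D,7\}\ge\frac32$, Lemma 3 gives
$$\mathbb E_0Q\ge(1-\beta)B .\tag{11}$$

### B.3 Proof of Theorem 6

**Part 1.** Take $\lambda=1$. Track the remaining weight and the remaining information budget,
$$r_t=\sum_{s\ge t}w_s,\qquad y_t=1-\sum_{s<t}\theta_s^2d_s .$$
Set $\theta_t=(y_t/r_t)^{1/3}$ while $\min\{r_t,y_t\}\ge\beta^3$, and $\theta_t=0$ afterwards. Then $\theta_t\le1/\beta$, and each step of $r_t$ and $y_t$ is $o(1)$. In particular, Lemma 4 applies.

Consider $u(r,y)=\frac32r^{2/3}y^{1/3}$. At $(r_t,y_t)$, its partial derivatives are $\theta_t$ and $1/(2\theta_t^2)$. So in each round before the stop, $u$ decreases by $\theta_tw_t+d_t/2$, up to a second-order error. These errors sum to $o(1)$, because the Hessian is bounded on the region visited, the steps are $o(1)$, and their total length is bounded.

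The function $u$ starts at $3/2$ and is at most $3\beta/2$ at the stop. Hence, eventually, on every history,
$$\sum_t\theta_tw_t\ge\chi(D)-2\beta .$$
By (10) and Lemma 4, $\mathbb ER_T(U)\ge\mathbb E_0Q-2\beta\,\mathbb E\Gamma-o(B)$. By (11), this is at least $(1-3\beta-o(1))B$. Some fixed value of $(\omega,U)$ attains this average, and $\beta$ is arbitrary.

**Part 2.** Take $\lambda=1$. By (11) and the bound $|Q|=O(B)$, the probability $\mathbb P_0(Q\ge(1-2\beta)B)$ is bounded away from zero. Round $\chi(D)$ down to a finite grid in $[0,3/2]$, fine enough that $\Gamma\chi(D)$ changes by at most $\beta B$. The size of the grid depends only on $\beta$ and $A$. So, for some grid point $\theta$, the event
$$\mathcal E=\big\{\theta\le\chi(D),\ \ F-F^*+\theta\Gamma\ge(1-3\beta)B\big\}$$
has null probability at least a constant $p>0$ that does not depend on the learner.

Use $\theta_t\equiv\theta$, which is an oblivious choice. Since $D\chi(D)^2\le1$ for all $D\ge0$, we have $\theta^2D\le1$ on $\mathcal E$. On all histories with $\theta^2D\le1$, this adversary agrees with the stopped adversary
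$$\theta_t=\theta\,\mathbb I\Big\{\theta^2\sum_{s<t}d_s\le1\Big\},$$
to which Lemma 4 applies.

So, with probability at least $p-o(1)$, the event $\mathcal E$ occurs and $U$ is played $o(T)$ times. By (10), $R_T(U)\ge(1-4\beta)B$ with probability at least $p/2$. The losses are drawn in advance, so some fixed sequence has the same property. Rescaling $\beta$ gives the claim.

**Part 3.** Let $\theta=2/5$ and $\lambda=2\theta^3$. The adversary tosses a fair coin, and uses either $\theta_t\equiv0$ or $\theta_t\equiv\theta$. In the first case, (9) and (10) give
$$\mathbb ER_T(U)\ge\theta^3\,\mathbb E_0\big[\Gamma\min\{D,7\}\big]-\lambda\mathbb EF^*\ge\theta\,\mathbb E_0\big[\Gamma\,\mathbb I\{\theta^2D>1\}\big]-\lambda\mathbb EF^* .$$
In the second case, drop the fees paid by the learner and compare with the stopped adversary:
$$\mathbb ER_T(U)\ge\theta\,\mathbb E_0\big[\Gamma\,\mathbb I\{\theta^2D\le1\}\big]-\lambda\mathbb EF^*-o(B).$$
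The average of the two bounds is $\frac15\mathbb E\Gamma-\lambda\mathbb EF^*-o(B)$. Since $\lambda<2/15$, inequality (8) shows that this is at least $\frac2{15}(1-\beta)B-o(B)$. Some fixed loss sequence attains the average. ∎

## Appendix C. Proof of Theorem 2

Let $\Lambda=\ln(K\varepsilon)$. We prove the upper bound against adaptive adversaries and the lower bound with an oblivious one.

### C.1 Upper Bound

We join the Shannon entropy to the $\frac12$-Tsallis entropy, which underlies the bandit algorithm of Audibert and Bubeck (2009). Define $\psi$ by $\psi(0)=0$ and
$$\psi'(x)=\begin{cases}\ln(x/\varepsilon)&x\le\varepsilon,\\ 2-2\sqrt{\varepsilon/x}&x\ge\varepsilon.\end{cases}$$
Then $x\psi''(x)=\min\{1,\sqrt{\varepsilon/x}\}$. The range of $\sum_i\psi(q(i))$ on the simplex is $\psi(1)-K\psi(1/K)\le\Lambda+3$.

Run follow-the-regularized-leader with this regularizer and $\eta=\sqrt{8\varepsilon\Lambda/T}$. Use the estimates $\hat\ell_t(i)=(\ell_t(i)-\frac12)Y_t(i)/P_t(i)$, where $P_t(i)\ge\max\{\varepsilon,q_t(i)\}$. The standard analysis bounds the expected regret by
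$$\frac{\Lambda+3}\eta+\mathbb E\sum_{t,i}\ \sup_{x>0}\Big\{(q_t(i)-x)\hat\ell_t(i)-\frac{D_\psi(x,q_t(i))}\eta\Big\}.$$

Write $q=q_t(i)$. The supremum is attained where $\psi'(x)=\psi'(q)-\eta\hat\ell_t(i)$. We have $\eta|\hat\ell_t(i)|\le\frac\eta{2\varepsilon}\,q\psi''(q)$ and $\eta/\varepsilon\to0$, so $x=(1+o(1))q$ uniformly. The conditional mean of the supremum is therefore at most
$$(1+o(1))\frac\eta{8P_t(i)\,\psi''(q)}\le(1+o(1))\frac{\eta q}{8\varepsilon}.$$
Summing, the expected regret is at most
$$\frac{\Lambda+3}\eta+(1+o(1))\frac{\eta T}{8\varepsilon}=(1+o(1))\sqrt{\frac{T\Lambda}{2\varepsilon}} .$$

### C.2 Lower Bound

Fix a small $\beta>0$, and define $\Delta=o(1)$ by $2\varepsilon T\Delta^2=(1-4\beta)\Lambda$. Under $\mathbb P_0$, all losses are independent fair bits. Under $\mathbb P_u$, action $u$ has mean $\frac12-\Delta$ instead.

Let $\mathcal E_u$ be the event that $u$ is selected at least $\lceil\beta\varepsilon T\rceil$ times. Then $\sum_u\mathbb P_0(\mathcal E_u)\le1/(\beta\varepsilon)$.

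Stop the process at the selection that triggers $\mathcal E_u$, before its feedback, or else at time $T$. The number of side observations of $u$ is dominated by a $\mathrm{Binomial}(T,\varepsilon)$ variable. So, with probability $1-o(1)$, the loss of $u$ has been seen at most $(1+2\beta)\varepsilon T$ times at the stop.

Under $\mathbb P_u$, the log-likelihood ratio is a random walk indexed by these observations. Its steps have mean $(2+o(1))\Delta^2$ and variance $O(\Delta^2)$. By Kolmogorov's inequality, it is at most $(1-\beta)\Lambda$ at the stop with probability $1-o(1)$. Hence
$$\frac1K\sum_u\mathbb P_u(\mathcal E_u)\le o(1)+\frac{e^{(1-\beta)\Lambda}}{\beta K\varepsilon}=o(1).$$

For a uniformly random $u$, the expected regret is thus at least
$$(1-\beta-o(1))\,\Delta T=(1-\beta-o(1))\sqrt{\frac{(1-4\beta)\,T\Lambda}{2\varepsilon}} .$$
Letting $\beta\to0$ completes the proof. ∎
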